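# Heavy-Ball Nash Equilibrium Seeking with Summable Step Sizes: Momentum Threshold and Optimal Rates in Strongly Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how fast projected heavy-ball Nash equilibrium seeking can converge when the step sizes are prescribed and only the momentum can be designed. The games are aggregative, with interval action sets and a strongly monotone Lipschitz pseudo-gradient of condition number $\kappa>1$. For exact aggregates, any sufficiently small positive step sizes, and a common time-varying momentum in $[0,\bar\beta]$, the logarithm of the optimal worst-case error is determined up to constants. With summable steps, exact convergence is possible if and only if $\bar\beta\ge1$. Let $\theta=\sqrt{1-\kappa^{-2}}$. At $\bar\beta=1$, the optimal error after $T$ iterations is $\Theta(\theta^{\log^*T})$ for geometrically decaying steps, and $\Theta((\log T)^{-\log(1/\theta)/\log(a-1)})$ for steps of order $l^{-a}$ with $a>2$. Both rates are attained almost surely over uniformly jointly strongly connected digraphs, with Laplace message noise of scale $O(l^p)$, $p<1/2$. When the number of players is unrestricted, signed, player-specific or adaptive momentum does not change the order of the logarithm of the error.

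**Index Terms**—Aggregative games, heavy-ball method, summable step sizes, lower bounds, time-varying digraphs.

## I. Introduction

In an aggregative game, each player reacts to a single statistic of all the actions. Distributed Nash equilibrium (NE) seeking algorithms track this statistic over a network and combine the estimate with projected gradient steps [1]. Their convergence proofs normally require step sizes with an infinite sum.

Privacy favors the opposite choice. The differentially private algorithms in [2], [3] use geometrically decaying steps and accept a residual error. The algorithm in [4] keeps non-summable steps and suppresses noise with a weakening factor. Chen and Ma [5] combine summable steps with push-sum and the heavy-ball momentum of [6]. They state exact convergence for constant momentum coefficients below $\sqrt2/2$, at a rate that is exponential for their geometrically decaying steps. That statement fails in general (Remark 1), but it raises a natural question. How much momentum compensates for summable steps, and what rate is then possible?

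Several lines of work are related. For minimization, vanishing damping is studied in [7]. The stochastic heavy ball in [8] has momentum tending to one and a gradient coefficient $\mu(l)$ that may be summable. There, with exponential memory, $\sqrt{\mu(l)}$ acts as a time step and has an infinite sum, which excludes geometric decay. Undamped motion with velocity resets appears in [9], [10]. Limits of momentum in quadratic games are obtained by spectral methods in [11], [12], and [13] gives a lower bound for predetermined heavy-ball schedules on smooth convex functions. In [11]–[13], the step size is a design variable. We know of no earlier result that gives the best rate for an arbitrary prescribed step sequence.

This paper answers the question by dividing time into blocks, each just long enough for maximal momentum to accumulate one gradient step of fixed length. The number of completed blocks governs the optimal error.

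There are four contributions, all for strongly monotone Lipschitz games with interval action sets.

- For small prescribed steps, exact aggregates and common nonnegative momentum, the optimal error is bounded on both sides by exponentials of the block count. For $\kappa\ge\sqrt2$, the two exponential rates differ by an absolute factor. The momentum threshold for summable steps is exactly one.
- At this threshold, the error itself is determined up to a constant factor for geometric steps and for steps of order $l^{-a}$, $a>2$.
- These two rates are attained over time-varying unbalanced digraphs, with Laplace noise of scale $O(l^p)$, $p<1/2$.
- An exponential lower bound in the block count holds for every momentum rule of bounded magnitude, as long as there are more players than blocks. The construction uses the nonlinear aggregates allowed in [5].

The results concern convergence. No differential privacy guarantee is claimed.

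## II. Preliminaries and Problem Description

The norm is Euclidean unless marked otherwise, and $P_U$ is the projection onto $U$. Logarithms are natural. The iterated logarithm $\log^*T$ is the number of applications of $\log$ needed to bring $T$ to at most one.

### A. Graph Theory

Players $1,\dots,N$ communicate over a deterministic sequence of digraphs with self-loops. If $j$ sends to $i$ at time $l$, then $B_{ij}(l)$ is the reciprocal of the out-degree of $j$. Otherwise $B_{ij}(l)=0$. Thus $B(l)$ is column stochastic, and its nonzero entries are at least $1/N$.

*Assumption 1.* For some positive integer $D$, the union of the graphs over each period $[kD,(k+1)D)$, $k\ge1$, is strongly connected.

### B. Problem Description of Games

Player $i$ minimizes $J_i(q_i,\sigma(q))$ over a compact interval $U_i$, where $\sigma(q)=\frac1N\sum_j\phi_j(q_j)$. Let $U=\prod_iU_i$ and

$$g_i(q_i,y)=\partial_1J_i(q_i,y)+\tfrac1N\phi_i'(q_i)\,\partial_2J_i(q_i,y),\qquad F_i(q)=g_i(q_i,\sigma(q)).$$

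*Assumption 2.* The functions $J_i$ and $\phi_i$ are continuously differentiable, and $g_i$ is Lipschitz in $y$, uniformly in $q_i$. On $U$, the map $F$ is $m$-strongly monotone and $L$-Lipschitz, where $0<m<L$.

Write $\kappa=L/m$ and $\theta=\sqrt{1-\kappa^{-2}}$. The unique NE $q^*$ satisfies $\langle F(q^*),q-q^*\rangle\ge0$ on $U$. Hence $\|q-q^*\|\le\|F(q)\|/m$.

Step sizes $\mu(l)>0$ and a momentum cap $\bar\beta>0$ are given. Starting from $q(0)=q(1)\in U$, the actions follow

$$q(l+1)=P_U\big[q(l)-\mu(l)G(l)+\beta(l)(q(l)-q(l-1))\big],\qquad G(l)=F(q(l))+e(l).\tag{1}$$

Here $e(l)$ is the error caused by estimating the aggregate. The recursion is called *exact* if $e\equiv0$. It is the action update of [5], with common coefficients and with the momentum allowed to vary in time. Player-specific momentum is treated in Section V.

*Definition 1.* The optimal error is

$$E(T)=\inf_{\beta(\cdot)\in[0,\bar\beta]}\ \sup\ \|q(T)-q^*\|.$$

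The recursion is exact, and the supremum ranges over all $N\ge2$, all games satisfying Assumption 2 with the given $m$ and $L$, and all initial points with $\|F(q(1))\|\le L$. The last condition fixes the scale and implies $\|q(1)-q^*\|\le\kappa$.

*Remark 1.* Assumption 5(2) of [5] requires summable steps, and its Assumptions 5(4) and 6(2) also imply this. The last step in the proof of its Theorem 1 uses a divergent sum instead. For a counterexample to that theorem, take $J_i=q_i^2/2$, $U_i=[0,1]$, $q_i(1)=1$, momentum $0.6$ and $\mu(l)=2^{-l-3}$. The weakening factor $(l+2)^{-2}$ and unit noise scale meet the remaining assumptions. Each player travels at most $\sum_l\mu(l)/0.4=5/16$, so it never approaches $q_i^*=0$.

### C. Reach and Block Count

*Definition 2.* The *reach* of the time interval $[S,T)$ is

$$H(S,T)=\sum_{s=S}^{T-1}\mu(s)\big(1+\bar\beta+\dots+\bar\beta^{\,T-1-s}\big).$$

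For $h>0$, define

$$T_0=1,\qquad T_{k+1}=\min\{T>T_k:H(T_k,T)\ge h\},\qquad n_h(T)=\max\{k:T_k\le T\},$$

with $\min\emptyset=\infty$. The intervals $[T_k,T_{k+1})$ are the *blocks*.

The reach is the distance that an unconstrained player covers from rest, under a constant unit gradient and maximal momentum.

## III. Distributed NE Seeking Algorithm Design

The momentum schedule depends only on $\mu$, $\bar\beta$ and $h$. Let $u(0)=0$ and

$$u(l)=\beta(l)u(l-1)+\mu(l).$$

The *coasting schedule* sets $\beta(l)=0$ at the first iteration of each block and $\beta(l)=\bar\beta$ at its interior iterations. At the last iteration of a finite block of length at least two, it takes the least value in $[0,\bar\beta]$ for which the sum of $u$ over the block is at least $h$. Since $H(T_k,T_{k+1}-1)<h$, every finite block satisfies

$$h\le\sum_{l=T_k}^{T_{k+1}-1}u(l)\le h+\mu(T_{k+1}-1).\tag{2}$$

The networked version is as follows.

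---

**Algorithm 1.** Coasting NE seeking over time-varying digraphs

**Parameters:** the coasting schedule, a weakening factor $\rho(l)$, and a compact interval $Y\supseteq\sigma(U)$.

**Initialization:** $q_i(0)=q_i(1)$, $\hat w_i(1)=1$, $\hat\sigma_i(1)=\phi_i(q_i(1))$.

For $l=1,2,\dots$:

**Step 1.** Player $j$ forms $s_j(l)=\hat\sigma_j(l)+\varepsilon_j(l)$. It sends $B_{ij}(l)s_j(l)$ and $B_{ij}(l)\hat w_j(l)$ to each out-neighbor $i$.

**Step 2.** Player $i$ sets $y_i(l)=P_Y[\hat\sigma_i(l)/\hat w_i(l)]$ and applies (1) with $G_i(l)=g_i(q_i(l),y_i(l))$. It then computes

$$\hat w_i(l+1)=\hat w_i(l)+\rho(l)\Big(\sum_jB_{ij}(l)\hat w_j(l)-\hat w_i(l)\Big),$$

$$\hat\sigma_i(l+1)=\hat\sigma_i(l)+\rho(l)\Big(\sum_jB_{ij}(l)s_j(l)-s_i(l)\Big)+\phi_i(q_i(l+1))-\phi_i(q_i(l)).$$

---

*Assumption 3.* The $\varepsilon_j(l)$ are independent centered Laplace variables with deterministic scales $O(l^p)$. The weakening factor is $\rho(l)=l^{-\nu}/2$, where $0\le2p<\nu<1$.

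*Remark 2.* The estimator combines push-sum [14] with the weakened, sum-preserving coupling of [4]. In [5], the factor $\rho(l)$ multiplies the whole mixed estimate. Here it multiplies only the exchange, so that $\sum_i\hat\sigma_i(l)=N\sigma(q(l))$ at all times.

## IV. Convergence Analysis

Suppose that $\beta(S)=0$ and that all momentum coefficients are nonnegative. For $S\le s<T$, define

$$w_T(s)=\mu(s)\sum_{l=s}^{T-1}\prod_{t=s+1}^{l}\beta(t),\qquad h_T=\sum_{s=S}^{T-1}w_T(s)=\sum_{l=S}^{T-1}u(l).$$

The first lemma compares a whole block with one projected gradient step. It allows the projection to destroy momentum inside the block.

*Lemma 1.* For every $g\in\mathbb R^N$,

$$\big\|q(T)-P_U[q(S)-h_Tg]\big\|\le\sum_{s=S}^{T-1}w_T(s)\,\|G(s)-g\|.$$

*Proof:* Fix $i$. By reflection, assume $f=-g_i\ge0$, and let $\bar q_i=\max U_i$. Put $v(l)=q_i(l+1)-q_i(l)$. Starting from $z(S-1)=0$, define

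$$z(l)=\beta(l)z(l-1)+\mu(l)|G_i(l)-g_i|,\qquad Z=\sum_{l=S}^{T-1}z(l)=\sum_{s=S}^{T-1}w_T(s)|G_i(s)-g_i|.$$

The increment $v(l)$ lies between $0$ and the unprojected increment $\beta(l)v(l-1)-\mu(l)G_i(l)$. Induction therefore gives

$$-z(l)\le v(l)\le fu(l)+z(l).$$

In particular, $q_i(T)\le\min\{\bar q_i,\,q_i(S)+h_Tf\}+Z$.

For the reverse bound there are two cases. If $q_i(l)=\bar q_i$ for some $l\in(S,T]$, then $q_i(T)\ge\bar q_i-Z$. Otherwise the projection never decreases an increment. Induction then gives $v(l)\ge fu(l)-z(l)$, so $q_i(T)\ge q_i(S)+h_Tf-Z$.

In both cases $|q_i(T)-P_{U_i}[q_i(S)-h_Tg_i]|\le Z$. Minkowski's inequality completes the proof. ∎

*Lemma 2.* Let Assumption 2 hold. If the recursion is exact and $h_T\le m/(8L^2)$, then

$$\|q(T)-q^*\|\le(1-mh_T/2)\,\|q(S)-q^*\|.$$

*Proof:* Write $t=h_T$, $x=q(S)$, $z=P_U[x-tF(x)]$, $R=\|x-q^*\|$ and $d=\|z-x\|$. Let $X=\max_{S\le l\le T}\|q(l)-x\|$.

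In each coordinate, the length of a projected step is nondecreasing in the step size. Lemma 1 with $g=F(x)$, applied at every $l\le T$, thus gives $X\le d+tLX$. Since $tL\le1/8$,

$$\|q(T)-z\|\le tLX\le\tfrac87tLd\le d/7.$$

The variational inequalities for $z$ and $q^*$ give

$$\begin{aligned}\|z-q^*\|^2&\le R^2-d^2+2t\langle F(x)-F(q^*),q^*-z\rangle\\&\le(1-2tm)R^2-d^2+2tLRd.\end{aligned}$$

The last expression is at most $(1-2tm+t^2L^2)R^2\le R^2$. Combining these estimates and maximizing over $d$ yields

$$\begin{aligned}\|q(T)-q^*\|^2&\le(1-2tm)R^2-\tfrac{48}{49}d^2+\tfrac{30}{7}tLRd\\&\le(1-2tm+5t^2L^2)R^2\le(1-tm)R^2.\end{aligned}$$

Taking square roots proves the lemma. ∎

*Lemma 3.* Let Assumptions 1–3 hold, with $\bar\beta=1$ and $\sum_ll\mu(l)<\infty$. There is $r>0$ such that Algorithm 1 satisfies $\|e(l)\|=O(l^{-r})$ almost surely.

*Proof:* We bound the speed of the players, the mixing time and the tracking error in turn.

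For $T_k\le l<T_{k+1}$,

$$l\,u(l)\le\sum_{s=T_k}^{l}(l-s)\mu(s)+\sum_{s=T_k}^ls\mu(s)\le h+\sum_{s\ge1}s\mu(s).$$

The vectors $G(l)$ are bounded because $U$ and $Y$ are compact. Hence $\|q(l+1)-q(l)\|=O(u(l))=O(1/l)$.

Let $A(l)=(1-\rho(l))I+\rho(l)B(l)$. Group consecutive periods into segments so that, in each segment, the minima of $\rho$ over its periods sum to a number in $[1,2)$. Since $\rho$ varies by a factor of at most two in a period, the sum of $\rho$ over a segment is at most $4D$. Expand the product of the $A(l)$ over a segment and use $1-\rho\ge e^{-2\rho}$. Entrywise, the product is at least

$$e^{-8D}\Big(I+\sum_l\rho(l)B(l)\Big).$$

Every directed cut is crossed in every period, so some pair across it has $\sum_l\rho(l)B_{ij}(l)\ge N^{-3}$. The entries of the product that are at least $c_0=e^{-8D}N^{-3}$ therefore form a strongly connected graph with self-loops. Consequently, a product over $N$ segments has all entries at least $c_0^N$.

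This has two consequences. First, $\inf_{i,l}\hat w_i(l)>0$, since the weights sum to $N$ and each retains at least a fraction $e^{-8D}$ of its value within a segment. Second, a product over $N$ segments contracts zero-sum vectors in $\ell_1$ by the factor $1-Nc_0^N$. Thus there are $C,c>0$ with

$$\|A(l-1)\cdots A(s)x\|_1\le C\exp\Big(-c\sum_{t=s}^{l-1}\rho(t)\Big)\|x\|_1\qquad\text{if }\mathbf 1^\top x=0.\tag{3}$$

The vector $d(l)=\hat\sigma(l)-\sigma(q(l))\hat w(l)$ has zero sum and satisfies

$$d(l+1)=A(l)d(l)+\rho(l)(B(l)-I)\varepsilon(l)+f(l),$$

where

$$f_i(l)=\phi_i(q_i(l+1))-\phi_i(q_i(l))-\big(\sigma(q(l+1))-\sigma(q(l))\big)\hat w_i(l+1).$$

The vector $f(l)$ and the columns of $B(l)-I$ have zero sum, and $\|f(l)\|=O(1/l)$. Splitting the sum at $s=l/2$ shows that, for every real $\alpha$ and every $c>0$,

$$\sum_{s<l}s^\alpha\exp\Big(-c\sum_{t=s+1}^{l-1}\rho(t)\Big)=O(l^{\alpha+\nu}).$$

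By (3), the initial value and $f$ contribute $O(l^{\nu-1})$ to $d(l)$. Each coordinate of the noise contribution is a deterministic linear combination of independent Laplace variables, with variance $O(l^{2p-\nu})$. By the Marcinkiewicz–Zygmund inequality, its moment of order $2j$ is $O(l^{(2p-\nu)j})$ for each fixed $j$. Markov's inequality and the Borel–Cantelli lemma show that it is almost surely $O(l^{p-\nu/2+\eta})$ for every $\eta>0$.

Finally, $|y_i(l)-\sigma(q(l))|\le|d_i(l)|/\hat w_i(l)$, and $g_i$ is Lipschitz in $y$. Any $0<r<\min\{1-\nu,\nu/2-p\}$ works. ∎

The first convergence theorem needs no monotonicity or regularity of the step sizes.

*Theorem 1.* Let Assumption 2 hold, let $h=m/(16L^2)$, and suppose $0<\mu(l)\le h$ for all $l$. For every $\bar\beta>0$, the exact recursion with the coasting schedule satisfies

$$\|q(T)-q^*\|\le\Big(1-\frac1{32\kappa^2}\Big)^{n_h(T)}\|q(1)-q^*\|.$$

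*Proof:* By (2), Lemma 2 applies to each completed block and gives a factor of at most $1-mh/2$. On the unfinished block, it gives a factor of at most one. ∎

When the steps decay quickly, a player acquires almost all its velocity before it has moved appreciably. A block then reproduces a gradient step of the optimal length $m/L^2$, up to a negligible error.

*Theorem 2.* Let Assumption 2 hold. Suppose $\bar\beta=1$ and $0<\mu(l)=O(l^{-2-\delta})$ for some $\delta>0$. Use the coasting schedule with $h=m/L^2$.

(i) If the recursion is exact and $\|F(q(1))\|\le L$, then $\|q(T)-q^*\|\le C\theta^{n_h(T)}$. The constant $C$ depends only on $m$, $L$ and the step sequence.

(ii) If Assumptions 1 and 3 also hold, then Algorithm 1 satisfies $\|q(T)-q^*\|=O(\theta^{n_h(T)})$ almost surely. In particular, $q(T)\to q^*$ almost surely.

*Proof:* All $T_k$ are finite, since $H(S,T)\ge(T-S)\mu(S)$. Define

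$$M_k=\sum_{s\ge T_k}s\mu(s)=O(T_k^{-\delta}),\qquad\bar e_k=\sup_{l\ge T_k}\|e(l)\|,\qquad R_k=\|q(T_k)-q^*\|.$$

Fix $S=T_k<T\le T_{k+1}$. The sequence $u$ is nondecreasing on $[S,T-2]$. For $S<s<T$, this gives $h_s\le s\,u(s-1)$ and $(T-s)u(s-1)\le h_T$. Since $w_T(s)\le(T-s)\mu(s)$,

$$w_T(s)\,h_s\le s\mu(s)\,h_T.\tag{4}$$

Put $V(l)=\|q(l)-q(S)\|/h_l$ for $l>S$. Lemma 1 with $g=0$, together with (4), yields

$$V(T)\le\|F(q(S))\|+\bar e_k+L\sum_{S<s<T}s\mu(s)V(s).$$

By the discrete Gronwall inequality, $V\le e^{LM_0}(\|F(q(S))\|+\bar e_k)$ throughout the block. Now apply Lemma 1 with $g=F(q(S))$ and use (4) again:

$$\big\|q(T)-P_U[q(S)-h_TF(q(S))]\big\|\le h_T\Big(\bar e_k+LM_ke^{LM_0}\big(\|F(q(S))\|+\bar e_k\big)\Big).$$

For $t\ge0$, the map $x\mapsto P_U[x-tF(x)]$ fixes $q^*$. Its Lipschitz constant is at most

$$\sqrt{1-2tm+t^2L^2}=\sqrt{\theta^2+L^2(t-h)^2}\le\theta+L|t-h|.$$

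By (2), $h_T\le h+M_k$, and $h_T\ge h$ when $T=T_{k+1}$. Also $\|F(q(S))\|\le\|F(q^*)\|+LR_k$. With $\eta_k=M_k\|F(q^*)\|+\bar e_k$, it follows that

$$R_{k+1}\le(\theta+CM_k)R_k+C\eta_k,\qquad\|q(T)-q^*\|\le C(R_k+\eta_k),\tag{5}$$

where $C$ depends only on $m$, $L$ and $M_0$.

Finally, $h\le H(T_k,T_{k+1})\le T_{k+1}M_k/T_k$, so $T_{k+1}/T_k\to\infty$. Hence $\sum_k\theta^{-k}T_k^{-r}<\infty$ for every $r>0$. In case (i), $\bar e_k=0$, $R_0\le\kappa$ and $\|F(q^*)\|\le L(1+\kappa)$. In case (ii), Lemma 3 gives $\bar e_k=O(T_k^{-r})$ almost surely. In both cases $\sum_kM_k$ and $\sum_k\theta^{-k}\eta_k$ are finite. The first inequality in (5) then bounds $\theta^{-k}R_k$, and the second extends the bound to all $T$. ∎

## V. Lower Bound Analysis

Consider the exact, unprojected scalar recursion with $F(x)=\lambda x$ and $x(0)=x(1)=1$. Its value $x(T)=\pi_T(\lambda)$ is a polynomial of degree $T-1$ with $\pi_T(0)=1$.

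The link between momentum methods and orthogonal polynomials is classical [15], as is the reading of their zeros as the spectrum of a loaded string [16]. The next lemma uses this link to bound the zeros in terms of the reach. It shows that the recursion acts like gradient descent with at most $n$ long steps.

Choose *marks* $0=t_0<t_1<\dots<t_n<t_{n+1}=T$, and write $H_k=H(t_k+1,t_{k+1})$ for $0\le k\le n$.

*Lemma 4.* Suppose $\beta(l)\in[0,\bar\beta]$ and $H_k\le1/L$ for all $k$. Then

$$\pi_T(\lambda)=\prod_{j=1}^{T-1}(1-\gamma_j\lambda),\qquad\gamma_1\ge\dots\ge\gamma_{T-1}\ge0.$$

Moreover, $\gamma_j\le1/L$ for $j>n$, and

$$\prod_{j>n}(1-\lambda\gamma_j)\ge\prod_{k=0}^n(1-\lambda H_k)\qquad\text{for }0\le\lambda\le L.\tag{6}$$

*Proof:* The $\gamma_j$ are the roots of the monic polynomial $\gamma^{T-1}\pi_T(1/\gamma)$, so they depend continuously on the momentum. It suffices to treat $\beta(l)>0$.

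Let $c(l)=1/\prod_{t=2}^l\beta(t)$ and $v(l)=x(l+1)-x(l)$. The recursion becomes

$$c(l-1)v(l-1)-c(l)v(l)=\lambda c(l)\mu(l)x(l),\qquad1\le l<T,\tag{7}$$

with the first term absent at $l=1$. On vectors $(x(1),\dots,x(T-1))$, with $x(T)=0$, define the positive definite forms

$$Q(x)=\sum_{l=1}^{T-1}c(l)v(l)^2,\qquad K(x)=\sum_{l=1}^{T-1}c(l)\mu(l)x(l)^2.$$

Use the same letters for their matrices. Equation (7) with $x(T)=0$ reads $Qx=\lambda Kx$. An eigenvector is determined by $x(1)$, which must be nonzero. Thus the $T-1$ eigenvalues are simple and positive, and they are the zeros of $\pi_T$. Their reciprocals $\gamma_j$ are the eigenvalues of $K$ relative to $Q$.

Restrict both forms to the subspace $x(t_1)=\dots=x(t_n)=0$, and let $\gamma_1'\ge\gamma_2'\ge\cdots$ be the resulting eigenvalues. The subspace has codimension $n$, so Cauchy interlacing gives $\gamma_{j+n}\le\gamma_j'$.

The restricted forms split into pieces $Q_k,K_k$, indexed by $t_k<s<t_{k+1}$. On such a piece, $x(s)=-\sum_{l=s}^{t_{k+1}-1}v(l)$. The Cauchy–Schwarz inequality gives

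$$(Q_k^{-1})_{ss}=\max_{x\ne0}\frac{x(s)^2}{Q_k(x)}\le\sum_{l=s}^{t_{k+1}-1}\frac1{c(l)}.$$

Since $c(s)/c(l)\le\bar\beta^{\,l-s}$,

$$\operatorname{tr}(Q_k^{-1}K_k)\le\sum_{s=t_k+1}^{t_{k+1}-1}\mu(s)\sum_{l=s}^{t_{k+1}-1}\bar\beta^{\,l-s}=H_k.$$

The eigenvalues of piece $k$ are therefore positive with sum at most $H_k\le1/L$. For $0\le\lambda\le L$, the product of their factors $1-\lambda\gamma'$ is at least $1-\lambda H_k$. Multiplying over the pieces and using interlacing proves the lemma. ∎

*Theorem 3.* Fix $T$ and marks with $H_k\le1/L$ for all $k$. The following instances satisfy Assumption 2 and $\|F(q(1))\|\le L$.

(i) There are a two-player quadratic game and an initial point such that, for every common momentum sequence in $[0,\bar\beta]$, the exact recursion satisfies

$$\|q(T)-q^*\|\ge\theta^n\prod_{k=0}^n(1-mH_k).$$

(ii) For every $N\ge2$ and all predetermined player-specific sequences $\beta_i(l)\in[0,\bar\beta]$, there are a quadratic game and an initial point such that

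$$\|q(T)-q^*\|\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^n\prod_{k=0}^n(1-LH_k),$$

whatever estimates of the aggregate the players use.

*Proof:* In both parts take $\phi_i(q_i)=q_i$ and $q(1)=(1,0,\dots,0)$. Let $U_i=[-\Lambda,\Lambda]$, with $\Lambda$ so large that no projection is active up to time $T$. One value, depending on $T$, $\mu$, $L$ and $\bar\beta$, serves all admissible momentum sequences. In both games $q^*=0$.

(i) Let $\omega=\sqrt{L^2-m^2}$ and

$$J_1=\tfrac m2q_1^2+\omega q_1(2\sigma-q_1),\qquad J_2=\tfrac m2q_2^2-\omega q_2(2\sigma-q_2).$$

Then $F(q)=(mq_1+\omega q_2,\ mq_2-\omega q_1)$. If $q$ is identified with $q_1+\mathrm iq_2$, the map $F$ is multiplication by $\lambda=m-\mathrm i\omega$. Hence $\|q(T)\|=|\pi_T(\lambda)|$. For real $\gamma$,

$$|1-\gamma\lambda|=\sqrt{1-2m\gamma+L^2\gamma^2}\ge\max\{\theta,\ 1-m\gamma\}.$$

Use the first bound for $\gamma_1,\dots,\gamma_n$. For the other factors, use the second bound and then (6) at the point $m$.

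(ii) Take $J_i=\lambda q_i^2/2$ with $\lambda\in[m,L]$. The gradients do not depend on the aggregate, and $q_1(T)=\pi_T(\lambda)$ for the momentum of player 1. By the extremal property of Chebyshev polynomials [15], a real polynomial of degree at most $n$ that equals one at zero has modulus at least $((\sqrt\kappa-1)/(\sqrt\kappa+1))^n$ somewhere on $[m,L]$. Choose $\lambda$ to be such a point for $\prod_{j\le n}(1-\gamma_j\lambda)$, and apply (6). ∎

Lemma 4 does not cover negative momentum, for which the zeros need not be real. The next theorem uses a nonlinear game instead. It adapts the chain constructions with flat regions from oracle complexity [17] to a single scalar aggregate.

*Theorem 4.* Let $\xi=\frac{\kappa-1}{3(\kappa+1)}$ and $0<h\le1/(L+m)$. For every $N\ge2$, there are a game satisfying Assumption 2 and an initial point with $\|F(q(1))\|\le L$ such that the exact recursion obeys

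$$\|q(T)-q^*\|\ge\tfrac12\,\xi^{\,n_h(T)}\qquad\text{whenever }n_h(T)<N.$$

The bound holds for all player-specific coefficients $\beta_i(l)\in[-\bar\beta,\bar\beta]$. They may be random, adaptive, or chosen with full knowledge of the game.

*Proof:* Let $U_i=[0,\xi^{i-1}]$, $q_i(1)=\xi^{i-1}$ and $\phi_i(q_i)=Nq_i^2$. Thus $\sigma(q)=\|q\|^2$.

Set $\psi_1\equiv0$. For $i\ge2$, choose a continuously differentiable $\psi_i$ with $0\le\psi_i'\le3\xi$ such that

$$\psi_i=0\ \text{ on }[0,\xi^{i-1}/2],\qquad\psi_i=\xi^{i-1}\ \text{ on }[\xi^{i-2}/2,\infty).$$

Such a function exists because $\xi<1/3$ implies $3\xi(\xi^{i-2}-\xi^{i-1})/2>\xi^{i-1}$. With $\alpha=(L+m)/2$, define

$$J_i(q_i,y)=\alpha\int_0^{q_i}\Big[t-\psi_i\Big(\sqrt{(y-q_i^2+t^2)_+}\Big)\Big]dt.$$

Since $\psi_i$ vanishes near zero, $J_i$ is continuously differentiable. Differentiation gives $g_i(q_i,y)=\alpha(q_i-\psi_i(\sqrt{y_+}))$, which is Lipschitz in $y$. Therefore

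$$F(q)=\alpha\big(q-\psi(\|q\|)\big),\qquad\psi=(\psi_1,\dots,\psi_N).$$

At most one $\psi_i'$ is nonzero at any point, so $\psi$ is $3\xi$-Lipschitz. Hence $F$ is strongly monotone with constant $\alpha(1-3\xi)=m$ and Lipschitz with constant $\alpha(1+3\xi)=L$. Moreover $q^*=0$, $\|F(q(1))\|=\alpha\le L$, and $|F_i|\le\alpha\xi^{i-1}$ on $U$.

We show by induction on $i\le n_h(T)+1$ that

$$q_i(l)=\xi^{i-1}\ \text{ for }l\le T_{i-1},\qquad q_i(l)\ge\xi^{i-1}/2\ \text{ for }l<T_i.\tag{8}$$

The first assertion holds for $i=1$ by initialization. Suppose it holds for $i$. The increments of player $i$ satisfy

$$|v_i(l)|\le\bar\beta|v_i(l-1)|+\alpha\xi^{i-1}\mu(l),\qquad v_i(T_{i-1}-1)=0.$$

For $T_{i-1}\le l<T_i$, its displacement is thus at most $\alpha\xi^{i-1}H(T_{i-1},l)\le\xi^{i-1}/2$. This is the second assertion for $i$.

It follows that $\|q(l)\|\ge\xi^{i-1}/2$ for all $l<T_i$. If $i<N$, then $\psi_{i+1}(\|q(l)\|)=\xi^i$ at these times. Player $i+1$ therefore has zero gradient and zero velocity, and it stays at $\xi^i$ through time $T_i$. This is the first assertion for $i+1$.

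Taking $i=n_h(T)+1$ in (8) completes the proof. ∎

## VI. Optimal Rates and an Example

### A. Matching Bounds

*Theorem 5.* The optimal error of Definition 1 has the following properties.

(i) Let $h=m/(16L^2)$ and $0<\mu(l)\le h$. For every $\bar\beta>0$ and every $T$,

$$\Big(1-\frac1{\kappa^2}\Big)^{n_h(T)+1}\le E(T)\le\kappa\Big(1-\frac1{32\kappa^2}\Big)^{n_h(T)}.$$

In particular, $E(T)\to0$ if and only if $\bar\beta\ge1$ or $\sum_l\mu(l)=\infty$.

(ii) If $\bar\beta=1$ and $\mu(l)=\Theta(l^{-a})$ with $a>2$, then

$$E(T)=\Theta\big((\log T)^{-\log(1/\theta)/\log(a-1)}\big).$$

(iii) If $\bar\beta=1$ and $\mu(l)=e^{-\Theta(l)}$, then

$$E(T)=\Theta\big(\theta^{\log^*T}\big).$$

The constants in (ii) and (iii) depend only on $m$, $L$ and the step sequence.

*Proof:* (i) The upper bound is Theorem 1. For the lower bound, apply Theorem 3(i) with $n=n_h(T)$ and $t_k=T_k-1$ for $k\le n$. Then $H_k<h$ for all $k$, and $1-mh\ge\theta$. Thus $E(T)\ge\theta^{2n+1}\ge(1-\kappa^{-2})^{n+1}$.

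If $\bar\beta\ge1$ or $\sum_l\mu(l)=\infty$, then $H(S,T)\to\infty$ for every $S$, so $n_h(T)\to\infty$. Otherwise $h\,n_h(T)\le\sum_l\mu(l)/(1-\bar\beta)<\infty$.

(ii) Write $\tau(S)=\sum_{s\ge S}\mu(s)$. For $\bar\beta=1$ and any $a>1$,

$$H(S,S+d)=\sum_{s=S}^{S+d-1}(S+d-s)\mu(s)=\Theta\big(d\min\{d,S\}S^{-a}\big).\tag{9}$$

For $a>2$ and fixed $h$, this gives $\log T_{k+1}=(a-1)\log T_k+O(1)$. Since $T_k\to\infty$, we obtain $\log T_k=\Theta((a-1)^k)$, and so

$$n_h(T)=\frac{\log\log T}{\log(a-1)}+O(1).$$

Theorem 2(i) gives the upper bound.

For the lower bound, let $S_j=\lceil\exp((a-1)^j+j)\rceil$. Then

$$H(S_j+1,S_{j+1})\le S_{j+1}\tau(S_j)=O(e^{-(a-2)j}).$$

Choose $j_0$ so that these bounds sum to at most $1/(2L)$ over $j\ge j_0$. Among the times below $T$, mark every integer up to $S_{j_0}$ and every later $S_j$. There are at most $\log\log T/\log(a-1)+O(1)$ marks, and $\sum_kH_k\le1/(2L)$. The product in Theorem 3(i) is therefore at least $1/2$, which gives the matching bound.

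(iii) We use one elementary fact. If $x_k\to\infty$ and $cx_k\le\log x_{k+1}\le Cx_k$ for large $k$, then $\log^*x_k=k+O(1)$. Indeed, for large $k$,

$$2Cx_{k+1}\le e^{2Cx_k},\qquad\tfrac c2x_{k+1}\ge e^{cx_k/2},$$

so the sequence lies between constant multiples of two exponential towers.

Here $d\mu(S)\le H(S,S+d)\le d\tau(S)$, and both $\mu(S)$ and $\tau(S)$ are $e^{-\Theta(S)}$. Thus $\log T_{k+1}=\Theta(T_k)$ and $n_h(T)=\log^*T+O(1)$. Theorem 2(i) gives the upper bound.

For the lower bound, choose $c>0$ with $\tau(S)\le e^{-cS}$ for large $S$. Set $S_{j+1}=\lceil e^{cS_j/2}\rceil$. If $S_0$ is large enough, this sequence increases and

$$\sum_jS_{j+1}\tau(S_j)\le2\sum_je^{-cS_j/2}\le\frac1{2L}.$$

Marking as in (ii), with $j_0=0$, uses $\log^*T+O(1)$ marks. Theorem 3(i) completes the proof. ∎

By Theorem 2(ii) and the block counts just computed, Algorithm 1 attains the rates in (ii) and (iii) almost surely under Assumptions 1–3.

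### B. Rates for Common Step Sizes

Table I collects the consequences of Theorem 5. Its constants may depend on $m$, $L$, $\bar\beta$ and the step sequence.

**TABLE I.** The optimal error $E(T)$ for summable steps with $\mu(l)\le m/(16L^2)$

| $\mu(l)$ | $\bar\beta<1$ | $\bar\beta=1$ | $\bar\beta>1$ |
|---|---|---|---|
| $\Theta(l^{-a})$, $1<a<2$ | $\Theta(1)$ | $e^{-\Theta(T^{1-a/2})}$ | $e^{-\Theta(T/\log T)}$ |
| $\Theta(l^{-2})$ | $\Theta(1)$ | $T^{-\Theta(1)}$ | $e^{-\Theta(T/\log T)}$ |
| $\Theta(l^{-a})$, $a>2$ | $\Theta(1)$ | $\Theta\big((\log T)^{-\log(1/\theta)/\log(a-1)}\big)$ | $e^{-\Theta(T/\log T)}$ |
| $e^{-\Theta(l)}$ | $\Theta(1)$ | $\Theta(\theta^{\log^*T})$ | $T^{-\Theta(1)}$ |

The entries not yet derived follow from Theorem 5(i) by computing the length of a block that starts at time $S$.

For $\bar\beta=1$ and $1<a\le2$, equation (9) gives length $\Theta(S^{a/2})$. Hence $n_h(T)=\Theta(T^{1-a/2})$ if $a<2$, and $n_h(T)=\Theta(\log T)$ if $a=2$.

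For $\bar\beta>1$,

$$\mu(S)\bar\beta^{\,d-1}\le H(S,S+d)\le\frac{\tau(S)\bar\beta^{\,d}}{\bar\beta-1}.$$

The length is $\Theta(\log S)$ for power laws and $\Theta(S)$ for geometric steps. The corresponding counts are $\Theta(T/\log T)$ and $\Theta(\log T)$.

*Remark 3.* By Theorem 4, signed, player-specific or adaptive momentum leaves the first column bounded away from zero. It also leaves the order of $\log(1/E(T))$ unchanged in the other columns. For geometric steps and $\bar\beta=1$, that construction needs only $\log^*T+O(1)$ players. The step sizes simulated in [5] satisfy the decay condition of Theorem 5(iii).

*Example.* Let $\kappa=2$, $\bar\beta=1$, $h=m/L^2$ and $\mu(l)=h2^{-l}$. Then

$$H(S,S+d)=h2^{-S}(2d-2+2^{1-d}),\qquad T_{k+1}=T_k+2^{T_k-1}+1.$$

The blocks start at times $1,\ 3,\ 8,\ 137$ and $138+2^{136}$. At $T=10^{40}$, only three blocks are complete. Theorem 3(i), with marks $T_k-1$, gives an error of at least $\theta^3(3/4)^4>1/5$ from an initial error of one. On that two-player game, no common momentum sequence in $[0,1]$ achieves a fivefold reduction at iteration $10^{40}$, although the coasting schedule converges exactly.

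## VII. Conclusion

For strongly monotone Lipschitz aggregative games with interval action sets, momentum can compensate for small summable step sizes exactly when it is allowed to reach one. The optimal rate is governed by a block count computed from the step sizes. For geometric steps and common momentum in $[0,1]$, the optimal error is $\Theta(\theta^{\log^*T})$, and Algorithm 1 attains this rate under Assumptions 1–3. The best constant in the exponent remains open for power laws with $a\le2$, for $\bar\beta>1$, and for signed or player-specific momentum.
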